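# The Minimax Price of an Exposure Variable in Robust Partial Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust partial correlation screening (Xia, 2021) ranks $p$ covariates by the mean squared correlation between indicators of residuals from nonparametric regressions on an exposure. Its guarantees lose several powers of the number of spline knots. We study how much of this loss is unavoidable. Let the exposure be $q$-variate and the regression functions $d$-smooth. Let the residuals have bounded marginal densities, and let inactive covariates have zero utility. We keep Xia's design, tail and copula conditions, which allow heteroscedasticity and place no global bound on conditional densities. Suppose that $p\ge n$ and that $r=(\log p)/n$ is small. First, if $d>q$, the smallest utility at which screening is possible has exact order $r^{2d/(2d+q)}\log(1/r)$. Second, if $d\le q$ and $\log p\ge n^{q/(2d+q)}\log n$, it has exact order $r^{2/3}$. Both results hold for mean and for median residuals. Both orders are polynomially larger than $r\log(1/r)$, which suffices when the regression functions are known. Third, under the same lower bound on $\log p$, the threshold for Hoeffding's unnormalized coefficient has order $r$ for every $d$. The lower bounds apply to all procedures, and new rank screeners attain them.

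## 1 Introduction

Sure independence screening (Fan and Lv, 2008) reduces a very large set of covariates to a short list that contains the active ones. A screening theorem is usually judged by the largest dimension $p$ that it allows for a given sample size $n$ and signal strength. When an exposure such as age affects both the response and the covariates, its effect must first be removed. Fan, Ma and Dai (2014) use varying coefficients for this purpose. Ma, Li and Tsai (2017) and Xia and Li (2021) use partial correlations.

Xia (2021) regresses every variable nonparametrically on the exposure and screens by a robust partial correlation (RPC) of the residuals. The RPC is the Pearson correlation of two indicators. This function also appears in Fisher and Switzer (1985) and Ledwina (2014), and Zhou and Zhu (2018) use it for marginal screening. With $L_n$ spline functions and active utilities of order at least $n^{-\tau}$, Xia's least squares theorem allows $\log p=o(n^{1-2\tau}L_n^{-4})$. Remark 4 of that paper interprets $L_n^{-4}$ as the price of nonparametric adjustment.

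Related work suggests that there might be no price at all. In location-scale models, the empirical copula of the residuals is asymptotically equivalent to that of the true errors (Gijbels, Omelka and Veraverbeke, 2015; Neumeyer, Omelka and Hudecová, 2019). Under heterogeneous noise, smooth kernel measures of residual dependence can be debiased to the root-$n$ rate, given suitable nuisance rates (Wornbard et al., 2026). We know of no earlier lower bound for RPC screening.

We show that the price is smaller than stated, but polynomial and unavoidable. The table gives the admissible order of $\log p$ for a univariate exposure. Its first two rows use the most favorable $L_n$ in Xia's error bounds.

| Result | Order of $\log p$ |
|---|---|
| Xia, Theorem 3.5 (mean) | below $n^{1-2\tau-8\tau/(2d-1)}$ |
| Xia, Theorem 3.6 (median) | below $\min(n^{1-2\tau-6\tau/d},\,n^{1-4\tau-4\tau/d})$ |
| Exact limit, $d>1$, $\tau<2d/(2d+1)$ | $n^{1-\tau-\tau/(2d)}(\log n)^{-1-1/(2d)}$ |
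| Exact limit, $d\le1$, $\tau<4d/(6d+3)$ | $n^{1-3\tau/2}$ |
| Attainable with known regression functions | $n^{1-\tau}/\log n$ |

The two exact rows cover every pair $(d,\tau)$ for which either of Xia's exponents is positive. They hold under conditions (C1)–(C5) below. These are Xia's conditions for selection consistency, without one that no continuous distribution satisfies (Remark 1).

Our contribution has three parts. First, we construct a heteroscedastic model in which a short range of exposure values supplies all the extreme residuals. An undetectable change of one regression function on that range then creates a large utility. Second, we bound the RPC utility by two distances from independence that are stable under regression error. Screening by these distances matches the lower bound, including its logarithm. Third, we show that for $\log p\ge n^{q/(2d+q)}\log n$ the price disappears if the denominator of the RPC is removed.

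Section 2 defines the screeners and Section 3 states the results. Section 4 gives the least favorable example, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The RPC Utility

We observe $n$ independent copies of $(Y,X_1,\dots,X_p,Z)$ with $Z\in[0,1]^q$. Put $W_0=Y$ and $W_j=X_j$. Let $m_j(z)$ be the conditional mean ($L_2$ loss) or the conditional median ($L_1$ loss) of $W_j$ given $Z=z$. Let $F_j$ be the distribution function of $\varepsilon_j=W_j-m_j(Z)$, and let $\mu_j$ be the law of $(F_0(\varepsilon_0),F_j(\varepsilon_j))$.

For a probability measure $\mu$ on $[0,1]^2$, write
$$F_\mu(s,t)=\mu([0,s]\times[0,t]),\qquad D_\mu(s,t)=F_\mu(s,t)-st.$$
We call $\mu$ a copula if its marginals are uniform, and in that case we set
$$U(\mu)=\int\frac{D_\mu^2(s,t)}{s(1-s)t(1-t)}\,d\mu,\qquad H(\mu)=\int D_\mu^2\,d\mu.$$
For continuous residuals, $u_j=U(\mu_j)$ is the RPC utility in equation (10) of Xia (2021). The quantity $H_j=H(\mu_j)$ is the coefficient of Hoeffding (1948). The active set $\mathcal M_*$ consists of those $j$ for which the conditional law of $Y$ given $(X_1,\dots,X_p,Z)$ depends on $X_j$.

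### 2.2 Estimation of the Residuals

Let $k=\lceil d\rceil-1$ and $Q=1+4qk^2$. Divide $[0,1]^q$ into $L$ congruent cubes, called cells, and divide each cell into $Q^q$ congruent subcubes. Fix $j$. For a subcube $J$ and a function $\pi$, let $A_J(\pi)$ be the mean or the lower median, according to the loss, of
$$\{W_{ij}-\pi(Z_i):Z_i\in J\}.$$
Put $A_J(\pi)=0$ if this set is empty.

On each cell $I$, minimize $\max_{J\subset I}|A_J(\pi)|$ over the polynomials of degree at most $k$ with $\sup_I|\pi|\le2M$. Here $M$ is the constant in the conditions below. Truncate a measurably chosen minimizer to $[-M,M]$ and call the result $\widehat m_j$. Fitting by local residual summaries is an idea of Davies and Kovac (2001). We use it so that one proof covers both losses.

Let $R_{ij}$ be the rank of $W_{ij}-\widehat m_j(Z_i)$ among $i=1,\dots,n$, with ties broken by index. Let $\widehat\mu_j$ be the empirical law of the points $(R_{i0}/n,R_{ij}/n)$.

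### 2.3 Variable Screening Based on Stable Distances from Independence

If $(S,T)\sim\mu$, the *reflections* of $\mu$ are the laws of $(S,T)$, $(1-S,T)$, $(S,1-T)$ and $(1-S,1-T)$. In the following definitions, $D$ ranges over the functions $D_{\mu'}$ of the four reflections $\mu'$, and $(s,t)$ ranges over $[0,1]^2$.

- $\lambda(\mu)$ is the least $\eta\ge0$ such that $|D(s,t)|\le\eta(s+t)+\eta^2$ always holds.
- $\nu(\mu)$ is the largest of the four numbers $\{\int_0^1\sup_sD^2(s,t)\,dt\}^{1/2}$.
- $\kappa(\mu)$ is the least $\eta\ge\nu(\mu)$ such that $|D(s,t)|\le\eta t+\{\eta(s+\eta)\}^{2/3}$ always holds.

All three lie in $[0,1]$ and vanish at the independence copula. The index $\lambda$ is a variant of the Lévy distance and tolerates uniformly small errors in both residuals. The index $\kappa$ also tolerates errors in the covariate's residual that are small only in mean square.

Write $r=(\log p)/n$ and $L(x)=\lceil x^{-1/(2d+q)}\rceil^q$. The two screeners are
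$$\widehat{\mathcal M}_a=\{j:\lambda(\widehat\mu_j)>C_a\,r^{d/(2d+q)}\},\quad\text{computed with }L=L(r),$$
$$\widehat{\mathcal M}_b=\{j:\kappa(\widehat\mu_j)>C_b\sqrt r\},\quad\text{computed with }L=L(n^{-1}\log n).$$

## 3 Theoretical Results

Fix $d>0$, $q\ge1$, $M\ge10$ and one of the two losses. We impose the following conditions for all $j$.

**(C1)** $|m_j|\le M$, and the partial derivatives of $m_j$ of order $k$ are Hölder continuous with exponent $d-k$ and constant $M$.

**(C2)** The density of $Z$ on $[0,1]^q$ lies in $[1/M,M]$.

**(C3)** For the $L_2$ loss, $P(|W_j|>x\mid Z)\le Me^{-x/M}$ for all $x>0$. For the $L_1$ loss, the conditional density of $W_j$ given $Z$ lies in $[1/M,M]$ on the interval $m_j(Z)\pm1/M$.

**(C4)** $\varepsilon_j$ has a density bounded by $M$, and $F_{\mu_j}$ is continuously differentiable on $(0,1)^2$.

**(C5)** $u_j\ge\gamma$ for $j\in\mathcal M_*$, and $u_j=0$ for $j\notin\mathcal M_*$.

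Let $\mathcal P(\gamma)$ be the class of laws that satisfy (C1)–(C5). The positive constants $c$, $C$ and $r_0$ depend only on $(d,q,M)$, and $c$ and $C$ may change between occurrences. Theorems 3.1–3.3 assume
$$p\ge n\ge3,\qquad r\le r_0.\tag{1}$$

*Remark 1.* These conditions correspond to (D4)–(D7), (D9) and (D10) of Xia (2021), together with the zero-utility hypothesis in part (iii) of Theorems 3.5 and 3.6 there. The bound $|m_j|\le M$ is also used in that paper's proofs. We omit (D8), which requires $F_j(1-F_j)$ to be bounded away from zero on the range of $\varepsilon_j$. Since $F_j(\varepsilon_j)$ is uniform, no continuous residual satisfies it. Our comparisons are therefore with the exponents stated in that paper.

### 3.1 A Lower Bound for All Screeners

Define
$$\gamma_*=\begin{cases}r^{2d/(2d+q)}\log(1/r),&d>q,\\ r^{2/3},&d\le q.\end{cases}$$

**Theorem 3.1.** *(Impossibility of Sure Screening) Assume (1). For every possibly randomized screener $\widehat{\mathcal M}$, there is a law in $\mathcal P(c\gamma_*)$ with exactly one active covariate under which*
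$$P\big(\mathcal M_*\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le\sqrt p\big)\le p^{-1/8}.$$

Thus, below the threshold, even a list of $\sqrt p$ covariates usually misses the only active one.

### 3.2 Selection Consistency

The upper bounds rest on the following inequalities, which need no smoothness.

**Proposition 3.1.** *There is an absolute constant $K$ such that every copula $\mu$ satisfies*
$$U(\mu)\le K\lambda(\mu)^2\log\frac e{\lambda(\mu)},\qquad U(\mu)\le K\kappa(\mu)^{4/3},\qquad H(\mu)\le\nu(\mu)^2.$$
*The first right-hand side is read as $0$ when $\lambda(\mu)=0$.*

**Theorem 3.2.** *(Matching Upper Bounds) Assume (1). There are constants $C_a$ and $C_b$, depending only on $(d,q,M)$, for which the following hold under every law in $\mathcal P(\gamma)$.*

*(i) If $\gamma\ge Cr^{2d/(2d+q)}\log(1/r)$, then $P(\widehat{\mathcal M}_a=\mathcal M_*)\ge1-C/n$.*

*(ii) If $\gamma\ge Cr^{2/3}$ and*
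$$\log p\ge n^{q/(2d+q)}\log n,\tag{2}$$
*then $P(\widehat{\mathcal M}_b=\mathcal M_*)\ge1-C/n$.*

*(iii) If the $m_j$ are known and $\gamma\ge Cr\log(1/r)$, then some screener equals $\mathcal M_*$ with probability at least $1-C/n$.*

Hence $\gamma_*$ is the exact order of the threshold when $d>q$, and also when $d\le q$ and (2) holds. Neither the number of active covariates nor the dependence among the covariates is restricted.

### 3.3 The Largest Dimension

**Corollary 3.1.** *Let $\gamma=n^{-\tau}$ and*
$$\ell_n=\begin{cases}n^{1-\tau-\tau q/(2d)}(\log n)^{-1-q/(2d)},&d>q,\quad0<\tau<\frac{2d}{2d+q},\\[2pt] n^{1-3\tau/2},&d\le q,\quad0<\tau<\frac{4d}{3(2d+q)}.\end{cases}$$
*The following hold for large $n$, with constants that may also depend on $\tau$. If $\log p\le c\ell_n$, some screener equals $\mathcal M_*$ with probability at least $1-C/n$, uniformly over $\mathcal P(\gamma)$. If $\log p\ge C\ell_n$, the conclusion of Theorem 3.1 holds for $\mathcal P(\gamma)$.*

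*Remark 2.* Let $d>q$ and $\log p\asymp\ell_n$. The screener $\widehat{\mathcal M}_a$ then uses $L\asymp(n^\tau\log n)^{q/(2d)}$ cells, and
$$\ell_n\asymp\frac{n^{1-\tau}}{L\log n}.$$
So the factor $n^{1-2\tau}$ in Xia's bound improves to $n^{1-\tau}/\log n$, and the price $L_n^{-4}$ improves to $L^{-1}$. No procedure does better. The limit is the same for both losses.

### 3.4 The Role of the Denominator

**Theorem 3.3.** *(No Price for Hoeffding's Coefficient) Assume (1) and (2), and replace $u_j$ by $H_j$ in (C5). For every $d>0$, the conclusion of Theorem 3.1 holds with $\gamma_*$ replaced by $r$. If $\gamma\ge Cr$, some screener equals $\mathcal M_*$ with probability at least $1-C/n$.*

*Remark 3.* Since $u_j\ge16H_j$, this does not say that Hoeffding's coefficient gives a more powerful method. It says that the denominator can make the RPC utility polynomially larger than $r$ for a covariate that cannot be detected.

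## 4 A Least Favorable Example

*Example 1.* Let $0<a\le2^{-q}$ and $0<\delta\le c_0\min(a,a^{d/q})$, where $c_0\le1/8$ is a small constant. Let $V_1$ and $V_2$ be independent and uniform on $[-1,1]$. The ingredients are as follows.

- $g$ is the density of $(5V_1+V_2)/2$, and $G$ is its distribution function. Thus $g$ is continuous, is positive exactly on $(-3,3)$, and equals $1/5$ on $[-2,2]$.
- $\omega$ is the density of $aV_1+\delta V_2$.
- $h$ is a fixed continuous odd function that vanishes outside $1\le|x|\le2$, with $\int xh(x)\,dx=1$ and $\int_0^\infty h=1/10$. It exists because the two constraints are linearly independent.
- $\psi:\mathbb R^q\to[0,1]$ is a fixed smooth function supported in $(0,1)^q$, with integral $\bar\psi>0$. We put $m(z)=\delta\psi(z/a^{1/q})$.
- $I_+=[0,a^{1/q})^q$, and $I_-$ is its translate by $a^{1/q}$ along the first axis. The function $v$ equals $\pm1/2$ on $I_\pm$ and $0$ elsewhere.

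Let $Z$ be uniform. Given $Z=z$, let $Y$ have density $g(y)\{1+v(z)\cos(2\pi G(y))\}$. Define
$$f_0(x\mid z)=\begin{cases}\tfrac12g(x)+\tfrac14\omega(x-3)+\tfrac14\omega(x+3),&z\in I_+\cup I_-,\\ g(x),&\text{otherwise},\end{cases}$$
$$f_1(x\mid y,z)=f_0(x\mid z)+\{m(z)+\delta\sqrt a\,y\}h(x).$$
The covariates are conditionally independent given $(Y,Z)$. Under $P_0$ they all have density $f_0$. Under $P_l$, for $1\le l\le p$, the covariate $X_l$ has density $f_1$ and the others have density $f_0$.

**Proposition 4.1.** *For $l\ge1$, the law $P_l$ satisfies (C1)–(C4) for both losses. Moreover, $\mathcal M_*=\{l\}$, $u_j=H_j=0$ for $j\ne l$, and*
$$u_l\ge c\,\delta^2\log(a/\delta),\qquad H_l\ge c\,a\delta^2,\qquad\chi^2(P_l\|P_0)\le Ca\delta^2.$$

*Remark 4.* The term $m(z)h(x)$ changes only the middle of the conditional distribution, and only on a set of exposures of probability $a$. Its information content is therefore of order $a\delta^2$. However, it moves the conditional mean and median, so it shifts a fixed fraction of all the extreme residuals by order $\delta$. Each dyadic range of tail probabilities between $\delta$ and $a$ then contributes order $\delta^2$ to the utility. The term in $y$ serves only to make $X_l$ active, so the large utility is due to heteroscedasticity.

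Smoothness requires $\delta\lesssim a^{d/q}$, and the shift must fit inside the tail, so that $\delta\lesssim a$. The two constraints cross at $d=q$, which explains the two forms of $\gamma_*$.

## 5 Extensions and Concluding Remarks

Three questions remain open. First, when $d\le q$ and (2) fails, we only bound the threshold between the orders $r^{2/3}$ and $r^{2d/(2d+q)}\log(1/r)$.

Second, the conditional densities in Example 1 reach order $1/a$, which Xia's conditions permit. Under a uniform bound on conditional densities, the same proof with $a=2^{-q}$ and $\delta\asymp\sqrt r$ gives only the lower bound $cr\log(1/r)$. We have not determined the threshold in that smaller class.

Third, our screeners use $d$ and $M$, and they do not threshold the plug-in estimate of $u_j$. We do not claim that the original spline procedure attains the limits found here.

## Appendix: Proofs

Arguments of $F_\mu$ that exceed $1$ are replaced by $1$. This preserves every upper bound on $F_\mu$ used below.

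### A1 Proofs of the Lower Bounds

**Proof of Proposition 4.1.**

*Step 1: densities and regression functions.* Choose $c_0$ with $4c_0\|h\|_\infty\le1/20$. Since $|y|\le3$, and $f_0\ge1/10$ on the support of $h$,
$$\tfrac12f_0\le f_1\le\tfrac32f_0.\tag{A.1}$$
Also $\int h=0$, so $f_1$ is a density.

Given $Z$, the laws of $Y$ and of $X_j$ for $j\ne l$ are symmetric. Their means and medians are therefore zero. The density of $X_l$ given $Z=z$ is $f_0+m(z)h$, which also satisfies (A.1) and has mean $m(z)$. Outside $I_+$ it is symmetric and $m(z)=0$. On $I_+$, its distribution function at $|x|\le1$ is $1/2+\{x-m(z)\}/10$. So its median is also $m(z)$.

The Hölder constant of $m$ is at most $C\delta a^{-d/q}$, which gives (C1) for small $c_0$. Condition (C2) is clear. All variables are bounded by $4$, and on $[-1,1]$ their conditional densities given $Z$ lie in $[1/10,3/10]$. This gives both versions of (C3).

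*Step 2: the active set and (C4).* The conditional density of $Y$ given all other variables is proportional to its density given $Z$ times $f_1(X_l\mid y,Z)$. Hence $\mathcal M_*=\{l\}$. For $j\ne l$, the identity $\int v(z)f_0(x\mid z)\,dz=0$ shows that $\varepsilon_0=Y$ and $\varepsilon_j=X_j$ are independent.

The marginal density of $Y$ is $g$. By (A.1), every covariate residual has density at most $\frac32\{\frac15+2a\cdot\frac1{8a}\}<1$.

Let $f$ be the density of $\varepsilon_l$. Both $f$ and the joint density
$$f(y,x)=g(y)\int\{1+v(z)\cos(2\pi G(y))\}\,f_1(x+m(z)\mid y,z)\,dz$$
are continuous. By (A.1),
$$\tfrac16\,g(y)f(x)\le f(y,x)\le\tfrac92\,g(y)f(x).$$
For each $z$, the set $\{x:f_0(x+m(z)\mid z)>0\}$ is an interval containing $0$. So $\{f>0\}$ is an open interval. It follows that $\mu_l$ has a continuous density on $(0,1)^2$ with values in $[1/6,9/2]$. This proves (C4).

*Step 3: the utility.* Let $x=\xi-3-a$ with $\delta\le\xi\le a-\delta$. Then $x+m(z)\in[-3-a+\delta,-3]$. The functions $g$ and $h$ vanish to the left of $-3$, and $P(aV_1+\delta V_2\le y)=(y+a)/(2a)$ for $|y|\le a-\delta$. Therefore
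$$P(\varepsilon_l\le x\mid Y,Z=z)=\frac{\xi+m(z)}{8a}\,\mathbf 1\{z\in I_+\cup I_-\}.$$
We also have $P(G(Y)\le s\mid Z=z)=s+v(z)\sin(2\pi s)/(2\pi)$. Integrating over $z$ gives
$$t:=F_l(x)=\frac\xi4+\frac{\delta\bar\psi}8,\qquad D_{\mu_l}(s,t)=\frac{\sin(2\pi s)}{2\pi}\cdot\frac{\delta\bar\psi}{16}.$$
As $\xi$ varies, $t$ covers $[\delta/2,a/5]$. The density of $\mu_l$ is at least $1/6$ and $a/\delta\ge8$, so
$$u_l\ge c\delta^2\int_{\delta/2}^{a/5}\frac{dt}t\ge c\delta^2\log\frac a\delta,\qquad H_l\ge c\delta^2\Big(\frac a5-\frac\delta2\Big)\ge ca\delta^2.$$

*Step 4: the divergence.* Only the conditional law of $X_l$ differs between $P_l$ and $P_0$. Hence
$$\chi^2(P_l\|P_0)\le10\|h\|_2^2\,E\{m(Z)+\delta\sqrt a\,Y\}^2\le Ca\delta^2.\qquad\square$$

**Proof of Theorem 3.1.** In Example 1 take
$$(a,\delta)=\big(r^{q/(2d+q)},\,c_1r^{d/(2d+q)}\big)\ \text{ if }d>q,\qquad(a,\delta)=\big(r^{1/3},\,c_1r^{1/3}\big)\ \text{ if }d\le q.$$
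These values are admissible when $c_1$ and $r_0$ are small. By Proposition 4.1, $P_l\in\mathcal P(c\gamma_*)$ for every $l\ge1$. Since $a\delta^2=c_1^2r$, a small $c_1$ also ensures $\{1+\chi^2(P_l\|P_0)\}^n\le p^{1/4}$.

We finish with a standard change of measure (see Tsybakov, 2009, Chapter 2). Let $E_l=\{l\in\widehat{\mathcal M},\,|\widehat{\mathcal M}|\le\sqrt p\}$. Then $\sum_lP_0^n(E_l)\le\sqrt p$, so $P_0^n(E_l)\le p^{-1/2}$ for some $l$. For this $l$, the Cauchy–Schwarz inequality gives
$$P_l^n(E_l)^2\le P_0^n(E_l)\{1+\chi^2(P_l\|P_0)\}^n\le p^{-1/4}.\qquad\square$$

### A2 Deterministic Results

**Proof of Proposition 3.1.** The third inequality holds because the second marginal of $\mu$ is uniform.

For the other two, note that reflecting a copula preserves $|D|$ at corresponding points. Also,
$$\frac1{s(1-s)t(1-t)}=\Big(\frac1s+\frac1{1-s}\Big)\Big(\frac1t+\frac1{1-t}\Big).$$
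Thus $U(\mu)$ is the sum, over the four reflections, of the integral of $\Gamma=D^2/(st)$. It suffices to bound one such integral. A copula satisfies $|D|\le\min(s,t)$, so
$$\Gamma\le\min\{1,\ |D|/s,\ |D|/t\}.$$
Given $\eta\in(0,1]$, we cover $\{s>\eta\}$ by the *strips* $w/2<s\le w$, where $w\in\{1,\frac12,\frac14,\dots\}$ and $w>\eta$. The case $\eta=0$ below is trivial.

*First inequality.* Let $\eta=\lambda(\mu)$, so that $F_\mu(s,t)\le(s+\eta)(t+\eta)$. By symmetry we may restrict to $t\le s$. The square $[0,\eta]^2$ contributes at most its mass, which is at most $4\eta^2$. On a strip we have $|D|\le3\eta w$ and $F_\mu(w,x)\le2w(x+\eta)$.

- The part $t\le\eta$ has mass at most $4w\eta$, and $\Gamma\le6\eta$ there. It contributes at most $24w\eta^2$.
- A block $x/2<t\le x$, with $x=2^i\eta<2$ and $i\ge1$, has mass at most $4wx$, and $\Gamma\le36\eta^2w/x$ there. It contributes at most $144w^2\eta^2$.

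Each strip has at most $\log_2(2/\eta)$ blocks. Summing over $w$ proves the inequality.

*Second inequality.* Let $\eta=\kappa(\mu)$ and $\beta=\eta^{2/3}$. For $s\le\eta$ we have $|D|\le\eta t+2\beta^2$. The part of this region with $t\le\eta^{1/3}$ has mass at most $4\beta^2$. The rest has mass at most $\eta$, and there $|D|\le3\eta t$, so $\Gamma\le3\eta$. The region therefore contributes at most $7\beta^2$.

On a strip, put $x_0=\beta w^{-1/3}$. Then $|D|\le\eta t+2wx_0$ and $F_\mu(w,x)\le2w(x+x_0)$. The part $t\le x_0$ has mass at most $4wx_0$, and $\Gamma\le6x_0$ there. It contributes at most $24\beta^2w^{1/3}$.

Now consider a block $x/2<t\le x$ with $x=2^ix_0<2$ and $i\ge1$. On it, $\Gamma\le4D^2/(wx)$. Its mass is at most $4wx$, so it contributes at most
$$16(\eta x+2wx_0)^2\le32\eta^2x^2+128\beta^2w^{4/3}.$$
Since $\int D^2d\mu\le\nu(\mu)^2\le\eta^2$, it also contributes at most
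$$4\eta^2/(wx)=4\cdot2^{-i}\beta^2w^{-2/3}.$$
The inequality $\min(A+B,B')\le A+\sqrt{BB'}$ combines these into the bound $32\eta^2x^2+23\cdot2^{-i/2}\beta^2w^{1/3}$. Summing over $i$ and then over $w$ gives $O\{\eta^2\log(2/\eta)+\beta^2\}=O(\eta^{4/3})$. $\square$

For absolutely continuous laws, the conclusion of the next lemma is classical (Hoeffding, 1948; Yanagimoto, 1970). We need it under (C4).

**Lemma A.1.** *Let $\mu$ be a copula with $F_\mu$ continuously differentiable on $(0,1)^2$. If $U(\mu)=0$ or $H(\mu)=0$, then $\mu$ is the independence copula.*

**Proof.** Let $(S,T)\sim\mu$. Either hypothesis gives $D_\mu(S,T)=0$ almost surely. The partial derivatives of $F_\mu$ are the conditional distribution functions, so the conditional laws of $S$ given $T$ and of $T$ given $S$ are atomless.

For fixed $t$, each zero of $D_\mu(\cdot,t)$ at which $\partial_sD_\mu\ne0$ is isolated. There are thus only countably many such zeros. It follows that $\partial_sD_\mu(S,T)=0$, that is, $T=\partial_sF_\mu(S,T)$, almost surely. Given $S$, the right-hand side is uniform by the probability integral transform. So $T$ is independent of $S$. $\square$

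Call $\mu$ and $\mu'$ *$\epsilon$-close* if $|\sqrt{F_\mu}-\sqrt{F_{\mu'}}|\le\epsilon$ everywhere, and the same holds after applying any one reflection to both. In the next two proofs we fix a reflection and write $F,D,F',D'$ for the corresponding functions. Closeness implies
$$|F'-F|\le2\epsilon\qquad\text{and}\qquad|F'-F|\le2\epsilon\sqrt F+\epsilon^2.\tag{A.2}$$

**Lemma A.2.** *Suppose that $\mu$ and $\mu'$ are $\epsilon$-close, or that they have a coupling with $|S-S'|\le\epsilon$ and $|T-T'|\le\epsilon$. Then $|\lambda(\mu)-\lambda(\mu')|\le\epsilon$.*

**Proof.** Let $\eta=\lambda(\mu)$. By symmetry it suffices to show $\lambda(\mu')\le\eta+\epsilon$.

In the first case, $F\le(s+\eta)(t+\eta)$ gives $2\sqrt F\le s+t+2\eta$. Then (A.2) yields $|D'|\le(\eta+\epsilon)(s+t)+(\eta+\epsilon)^2$.

In the second case, $F'(s,t)\le F(s+\epsilon,t+\epsilon)\le(s+\eta+\epsilon)(t+\eta+\epsilon)$. If $s,t\ge\epsilon$, then
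$$F'(s,t)\ge F(s-\epsilon,t-\epsilon)\ge st-(\eta+\epsilon)(s+t)-\eta^2.$$
Otherwise $st\le\epsilon(s+t)$, and the same lower bound on $F'$ is trivial. $\square$

**Lemma A.3.** *Let $\epsilon\ge1/n$, and suppose that one of the following holds.*

*(a) $\mu$ and $\mu'$ are $\epsilon$-close.*

*(b) They have a coupling with $|S-S'|\le\epsilon$ and $E(T-T')^2\le\epsilon^2$, and one of them has both marginals uniform on $\{1/n,\dots,1\}$.*

*Then $|\nu(\mu)-\nu(\mu')|\le6\epsilon$ and $\kappa(\mu')\le23\max\{\kappa(\mu),\epsilon\}$.*

**Proof.** *Step 1: the index $\nu$.* In case (a), use (A.2). In case (b), we may assume that $(S,T)$ has the discrete uniform marginals. These give any interval of length $2x$ probability at most $2x+1/n$.

Let $B_t$ be the event that exactly one of $T$ and $T'$ is at most $t$, and put $N(t)=P(B_t)$. Then $|F-F'|\le3\epsilon+N(t)$. With $\Delta=|T-T'|$, every $x>0$ satisfies
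$$N(t)\le2x+1/n+P(B_t,\ \Delta>x).$$
Integration over $t$ gives $\int_0^1(N-1/n-2x)_+\,dt\le E[\Delta\mathbf 1\{\Delta>x\}]$. Integration over $x$ then gives
$$\frac14\int_0^1(N-1/n)_+^2\,dt\le E\Delta^2.$$
Thus $\|N\|_2\le3\epsilon$, and Minkowski's inequality proves the claim. This step is an elementary form of the comparison between the $H^{-1}$ and Wasserstein distances (see Peyre, 2018).

*Step 2: the envelope.* By enlarging $\epsilon$ we may assume $\kappa(\mu)\le\epsilon$. We may also assume $\epsilon\le1$, since $\kappa\le1$. Put $b=\{\epsilon(s+\epsilon)\}^{2/3}$, and note that $\epsilon^2\le\epsilon(s+\epsilon)\le2b$.

In case (a), $F\le(s+\epsilon)t+b$. By (A.2),
$$|F'-F|\le\epsilon t+\epsilon(s+\epsilon)+b+2\epsilon^2\le\epsilon t+7b.$$

In case (b), put $x=b/(s+\epsilon)$. Then $P(\Delta>x)\le\epsilon^2/x^2=b$, so
$$F'(s,t)\le F(s+\epsilon,t+x)+b\le(s+2\epsilon)(t+x)+3b\le st+2\epsilon t+5b.$$
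If $s\ge\epsilon$ and $t\ge x$, then $F'(s,t)\ge F(s-\epsilon,t-x)-b\ge st-2\epsilon t-3b$. Otherwise $st\le\epsilon t+b$, and this lower bound is trivial.

In both cases, $|D'|\le2\epsilon t+8b$ and $\nu(\mu')\le7\epsilon$. Since $23^{2/3}>8$, we obtain $\kappa(\mu')\le23\epsilon$. $\square$

### A3 Proofs of the Upper Bounds

Write $\|\cdot\|_n$ for the root mean square over the sample. Both lemmas below assume (1) and (C1)–(C4). The first gives the rates of Stone (1982) at the confidence level that we need.

**Lemma A.4.** *Let $L=L(r)$ or $L=L(n^{-1}\log n)$. With probability at least $1-C/n$,*
$$\|\widehat m_0-m_0\|_\infty^2\le C\big(L^{-2d/q}+Ln^{-1}\log n\big),$$
*and, for all $j\ge1$,*
$$\|\widehat m_j-m_j\|_\infty^2\le C\big(L^{-2d/q}+Lr\big),\qquad\|\widehat m_j-m_j\|_n^2\le C\big(L^{-2d/q}+L/n+r\big).$$

**Proof.** By taking $r_0$ small, we can make $L$ and $n/(L\log n)$ as large as we wish. Chernoff's bound then shows that, with probability at least $1-1/n$, every subcube contains between $cn/L$ and $Cn/L$ design points. Condition on such a design and fix $j$.

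*Step 1: a deterministic bound.* On a cell $I$, let $\pi^*$ be a Taylor polynomial of $m_j$ of degree $k$. Its error is at most $b=CL^{-d/q}\le M$, so it is admissible. Put $e_I=b+\max_{J\subset I}|A_J(m_j)|$.

The functional $A_J$ is nonincreasing, and $A_J(\pi+x)=A_J(\pi)-x$ for constants $x$. Hence $|A_J(\pi^*)|\le e_I$, and the minimizer $\widehat\pi$ also satisfies $|A_J(\widehat\pi)|\le e_I$. By the same two properties and continuity, the closure of each subcube contains a point where $|\widehat\pi-\pi^*|\le2e_I$.

Markov's polynomial inequality states that a polynomial of degree at most $k$ on an interval of length $\ell$ satisfies $\sup|\pi'|\le2k^2\ell^{-1}\sup|\pi|$. Apply it along each coordinate. The oscillation of $\widehat\pi-\pi^*$ on a subcube is then at most $2qk^2/Q\le1/2$ times its supremum norm on $I$. That norm is therefore at most $4e_I$. After truncation,
$$\sup_I|\widehat m_j-m_j|\le5(\zeta_I+b),\qquad\zeta_I=\min\Big\{2M,\ \max_{J\subset I}|A_J(m_j)|\Big\}.\tag{A.3}$$

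*Step 2: concentration.* For $0<x\le2M$,
$$P(|A_J(m_j)|>x)\le2\exp(-cnx^2/L).$$
For means, this is Bernstein's inequality for independent centered subexponential variables. For medians, (C3) shows that each of the events $\{\varepsilon_{ij}>x\}$ and $\{\varepsilon_{ij}<-x\}$ has conditional probability at most $1/2-cx$. Hoeffding's inequality then applies to their indicators.

Integrating this tail bound gives a constant $c'$ such that $\Xi_I=c'n\zeta_I^2/L$ satisfies $E\exp(\Xi_I)\le e$. The $\Xi_I$ are independent given the design, so
$$P\Big(\max_I\Xi_I>x\Big)\le eL\,e^{-x},\qquad P\Big(\sum_I\Xi_I>L+x\Big)\le e^{-x}.$$
Take $x=2\log n$ for $j=0$ and $x=3\log p$ for $j\ge1$, and apply a union bound. The claims follow from (A.3), because each cell contains at most $Cn/L$ points. $\square$

Put $T_{ij}=F_j(\varepsilon_{ij})$, and let $\widetilde\mu_j$ be the empirical law of the points $(T_{i0},T_{ij})$.

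**Lemma A.5.** *With probability at least $1-C/n$, the measures $\widetilde\mu_j$ and $\mu_j$ are $4\sqrt r$-close for all $j\ge1$. On this event, for all $j\ge0$,*
$$\big\|(R_{ij}/n-T_{ij})_{i\le n}\big\|\le8\sqrt r+2M\|\widehat m_j-m_j\|,$$
*in both the maximum norm and the norm $\|\cdot\|_n$.*

**Proof.** A binomial proportion $\widehat\theta$ with mean $\theta$ satisfies $P(|\widehat\theta^{1/2}-\theta^{1/2}|>x)\le2e^{-nx^2}$ (Okamoto, 1958). Apply this with $x^2=5r$ to every $j$, every reflection and every point of the grid $\{0,1/n,\dots,1\}^2$. The total failure probability is at most $8p(n+1)^2p^{-5}\le C/n$.

Any point lies between two grid points at which a copula's distribution function differs by at most $2/n$. By monotonicity, the error in the square root is everywhere at most $\sqrt{5r}+\sqrt{2/n}\le4\sqrt r$.

Now fix $j$ and drop it from the notation. By (A.2), applied to the marginals, the order statistics satisfy $|T_{(i)}-i/n|\le8\sqrt r$. Put $B_i=F_j(W_{ij}-\widehat m_j(Z_i))$. Then $B_i=B_{(R_i)}$, and $|B_i-T_i|\le M|\widehat m_j-m_j|(Z_i)$. Moreover,
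$$|R_i/n-T_i|\le|R_i/n-T_{(R_i)}|+|T_{(R_i)}-B_{(R_i)}|+|B_i-T_i|.$$
Sorting two vectors does not increase their distance in either norm, which completes the proof. $\square$

**Proof of Theorem 3.2.** Work on the events of Lemmas A.4 and A.5. Couple $\widehat\mu_j$ and $\widetilde\mu_j$ through a uniformly chosen sample index. By Lemma A.1, the indices $\lambda$, $\nu$ and $\kappa$ vanish at $\mu_j$ for every inactive $j$.

(i) Put $\delta_n=r^{d/(2d+q)}\ge\sqrt r$. With $L=L(r)$, all regression errors are uniformly at most $C\delta_n$. Two applications of Lemma A.2 give a constant $C_a$ such that
$$\max_j|\lambda(\widehat\mu_j)-\lambda(\mu_j)|\le C_a\delta_n.$$
So no inactive covariate is selected. If $j$ is not selected, then $\lambda(\mu_j)\le2C_a\delta_n\le1$. The function $x^2\log(e/x)$ increases on $(0,1]$, so Proposition 3.1 gives $u_j\le C\delta_n^2\log(1/r)$. When $\gamma$ exceeds this bound, $j$ is inactive.

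(ii) With $L=L(n^{-1}\log n)$, condition (2) gives $L^{-2d/q}+Ln^{-1}\log n\le Cr$. Hence $\|\widehat m_0-m_0\|_\infty$ and all $\|\widehat m_j-m_j\|_n$ are at most $C\sqrt r$. For some $\epsilon=C\sqrt r$, the pair $(\mu_j,\widetilde\mu_j)$ thus satisfies Lemma A.3(a), and the pair $(\widetilde\mu_j,\widehat\mu_j)$ satisfies Lemma A.3(b).

Define $C_b$ by $C_b\sqrt r=23^2\epsilon$. An inactive $j$ has $\kappa(\widehat\mu_j)\le23^2\epsilon$ and is not selected. If $j$ is not selected, the lemma applied in the reverse direction gives $\kappa(\mu_j)\le23^4\epsilon$. Then $u_j\le Cr^{2/3}$ by Proposition 3.1, so $j$ is inactive when $\gamma$ exceeds this bound.

(iii) Repeat (i) with $\widehat m_j=m_j$ and $\delta_n=\sqrt r$. $\square$

**Proof of Corollary 3.1.** Evaluate $\gamma_*$ at $r'=A\ell_n/n$, where $A$ is a constant. As $n\to\infty$, the ratio $\gamma_*/n^{-\tau}$ tends to a positive constant times a positive power of $A$.

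For the upper bound, take $A$ small. Append independent noise covariates with density $g$ until the dimension is $\lfloor\exp(A\ell_n)\rfloor$. This preserves (C1)–(C5) and the active set. The restrictions on $\tau$ give (1) for large $n$, and they give (2) when $d\le q$. Now apply Theorem 3.2.

For the lower bound, take $A$ large and choose $(a,\delta)$ as in the proof of Theorem 3.1, with $r'$ in place of $r$. That proof needs only $r'\le r_0$ and $nr'\le\log p$. $\square$

**Proof of Theorem 3.3.** The laws in the proof of Theorem 3.1 have $H_l\ge ca\delta^2\ge cr$, which proves the lower bound.

For the upper bound, take $L$ and $\epsilon$ as in the proof of Theorem 3.2(ii). Lemma A.3 gives $|\nu(\widehat\mu_j)-\nu(\mu_j)|\le12\epsilon$ for all $j$. Select $j$ if $\nu(\widehat\mu_j)>12\epsilon$. By Lemma A.1, no inactive covariate is selected. Every unselected $j$ has $H_j\le\nu(\mu_j)^2\le(24\epsilon)^2\le Cr$, so it is inactive when $\gamma$ exceeds this bound. $\square$
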